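\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{A Minimax Theory for JEPA-Based World Models with Distractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
World models based on Joint Embedding Predictive Architectures (JEPAs) predict in latent space in order to avoid modeling distractors, the parts of an observation that affect neither the dynamics nor the goal. We determine when this saves data. We study $H$-step planning from logged trajectories, with stochastic latent dynamics, arbitrary temporally correlated distractors, full coverage, and a class that contains the true latent model. Suppose the distractor changes the logged frequency of each optimal state--action pair by a factor of at most $e^{\gamma}$. We prove that the minimax number of trajectories is $\exp((\kappa(\gamma)+o(1))H)$, where $\kappa$ is explicit, vanishes only at $\gamma=0$, and is about $\gamma^2/2$ for small $\gamma$. A latent prediction method attains this rate at no cost in the complexity of the distractor. The lower bound holds for every algorithm, even with known latent dynamics and two candidate encoders. If the learner also has an input-level model class of log-size $e^{\sigma H}$, the exponent becomes $\min\{\sigma,\kappa(\gamma)\}$. At this scale, no method beats the better of latent- and input-level prediction. We also show that offline learning in Exogenous Block MDPs has no polynomial sample bound when the logging policy may react to the distractor.
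\end{abstract}

\section{Introduction}

The main argument for JEPAs is that most of an observation is irrelevant to control, so that a world model should not have to predict it \citep{lecun}. Current systems follow this argument. They fit an encoder and an action-conditioned predictor to logged trajectories, and then plan in latent space \citep{assran,maes}. The hope is that the amount of data depends on the complexity of the latent world and not on the background.

\citet{cui} began a finite-sample theory of this pipeline. They bound planning regret through the spectrum of a co-occurrence matrix of observations, and use the bound to compare latent- with input-level prediction. Their bound does not cover the situation that motivates JEPAs. A static background with $N$ possible values produces $N$ singular values equal to one, so the approximation term for a $k$-dimensional latent is at least $N-k$. Moreover, a comparison of upper bounds cannot show that one kind of prediction needs more data than the other.

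In this paper, we give matching upper and lower bounds. The deciding quantity is how strongly the logged behavior is correlated with the distractor. Such correlation arises easily: an operator may act slightly differently under different lighting, although lighting does not affect the robot. We measure it by a number $\gamma\ge0$ and define
\begin{equation}\label{eq:kappa}
\kappa(\gamma)=\lambda-1-\log\lambda,\qquad \lambda=\frac{2\gamma}{1-e^{-2\gamma}},\qquad \kappa(0)=0.
\end{equation}
In the worst case, each additional planning step multiplies the required data by $e^{\kappa(\gamma)}$, asymptotically in the horizon. For example, a bias of $e^\gamma=2$ costs a factor of about $1.26$ per step.

Our contributions are the following.
\begin{itemize}
\item We give a latent prediction method that plans $\varepsilon$-optimally from $e^{\kappa(\gamma)H+o(H)}$ trajectories, times polynomial factors. The bound is polynomial when $\gamma=0$. It does not depend on the size of the latent space, the observation space, or the distractor (Theorem~\ref{thm:upper}).
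\item We prove that no algorithm improves the exponent, for any $\gamma>0$ (Theorem~\ref{thm:lower}). Exponential growth occurs even for two actions and a logger arbitrarily close to uniformly random (Theorem~\ref{thm:uniform}). A finite latent space does not restore a polynomial bound (Theorem~\ref{thm:finite}).
\item We determine the minimax exponent when a learner has both a latent-level and an input-level model class (Corollary~\ref{cor:tradeoff}). It must pay either for modeling the distractor or for ignoring it.
\end{itemize}

\section{Related Works}

\textbf{Theory of JEPA-based world models.} Besides \citet{cui}, recent work gives conditions under which JEPA objectives identify the latent state \citep{klindt,zhang,liu}. \citet{korchinski} show a sample advantage for latent prediction in a hierarchical grammar. \citet{sobal} observed that JEPAs can lock onto static distractors. These works do not give the minimax cost of planning.

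\textbf{Learning with exogenous noise.} Our model follows the Exogenous Block MDP of \citet{efroni}, with a possibly infinite latent space. The analyses of \citet{lamb} and \citet{islam} assume deterministic latent dynamics and a logger that ignores the noise. The second assumption also appears in work on action-free data \citep{misra,levine}, where \citet{misra} prove an exponential lower bound. \citet{mhammedi} allow stochastic dynamics but use a simulator with resets. We use fixed, action-labeled data and quantify the cost of dropping the assumption on the logger.

\textbf{Offline reinforcement learning.} Realizable values and density ratios are known to give polynomial guarantees \citep{xie20,zhan,chen}, and our case $\gamma=0$ belongs to this line. Our new results concern $\gamma>0$, where the class need not contain the density ratio. The estimator borrows pairwise value discretization from \citet{xie21}, value-aware residuals from \citet{farahmand}, and the choice of a smallest value function from linear programming methods \citep{defarias}. \citet{foster} and \citet{jia} prove lower bounds for a learner that has only a class of value functions. \citet{jia} relate the hardness of evaluation to an aggregated Markov chain, and our upper bound analyzes such a chain. Like these authors, we hide information behind identifiers that never repeat.

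\textbf{Sensitivity models.} Our definition of $\gamma$ resembles the sensitivity model of \citet{tan}. In confounded MDPs \citep{kallus,namkoong}, the confounder affects outcomes and values are only partially identified. Our distractor affects no outcome, and the regret tends to zero. The number $e^{\kappa(\gamma)}$ is the ratio of \citet{specht} at $e^{2\gamma}$. Lemma~\ref{lem:kl}, and its combination with Azuma's inequality, are known in differential privacy \citep{dong}.

\section{Mathematical Formulations}

This section defines the data, the planner, the regret, and the estimator.

\subsection{Pretraining}

\textbf{Worlds.} A world has a countable latent space $\cS$, a finite ordered action set $\cA$, a horizon $H\ge2$, and a goal indicator $r^*:\cS\to\{0,1\}$. Each episode draws a \emph{distractor} $\xi$ and, independently, an initial state $s_1$. Given $\xi$ and the past,
\[
s_{h+1}\sim g^*_h(\cdot\mid s_h,a_h),\qquad h=1,\dots,H.
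\]
The observation $x_h$ is a function of $(h,s_h,\xi)$, and an encoder recovers the state: $f^*_h(x_h)=s_h$. The law of $\xi$ is arbitrary. It may describe a whole background video together with all sensor noise.

\textbf{Data.} The learner receives $n$ independent trajectories $(x_1,a_1,\dots,a_H,x_{H+1},y)$, where $y=r^*(s_{H+1})$. The actions come from an unknown \emph{logger}, which may use the past and $\xi$. We write $\PP$ and $\E$ for the law of the data and $\hE$ for the sample average.

\textbf{Latent models.} A latent model is a tuple $m=(f,g,r,\mu)$. It consists of encoders $f_h$ with values in $\cS$, predictors $g_h(\cdot\mid z,a)$, a goal head $r:\cS\to\{0,1\}$, and finite measures $\mu_h$ on $\cS$. The measures describe where the encoded data lie, much as the prescribed Gaussian does in \citet{maes}. There is no decoder and no model of $\xi$.

\subsection{Action Planning}

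A model plans by dynamic programming in latent space:
\[
V^m_{H+1}=r,\qquad Q^m_h(z,a)=\sum_{z'}g_h(z'\mid z,a)V^m_{h+1}(z'),\qquad V^m_h(z)=\max_aQ^m_h(z,a).
\]
Its policy $\pi^m_h(z)$ is the first maximizer. We apply all of these to an observation by setting $z=f_h(x)$. For the true world we write $V^*,Q^*,\pi^*$.

\subsection{Evaluation}

A policy $\pi$ is run on a new episode. Its planning regret is
\[
\cE(\pi)=\PP^{\pi^*}(y=1)-\PP^{\pi}(y=1).
\]
The inequalities below are required for all $h\le H$, all $s$ and $a$, and every value of $\xi$.

\begin{assumption}[Realizability]\label{as:real}
A known finite class $\cM$ contains $m^*=(f^*,g^*,r^*,\mu^*)$.
\end{assumption}

\begin{assumption}[Coverage]\label{as:cov}
Every policy $\pi$ of the latent MDP satisfies
\[
\PP^\pi(s_h=s,a_h=a)\le C\,\PP(s_h=s,a_h=a\mid\xi).
\]
\end{assumption}

\begin{assumption}[Distractor bias]\label{as:bias}
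The measures $\mu^*_h$ satisfy
\[
e^{-\gamma}\mu^*_h(s)\le\PP\big(s_h=s,\ a_h=\pi^*_h(s)\mid\xi\big)\le e^{\gamma}\mu^*_h(s).
\]
\end{assumption}

If the logger ignores $\xi$, then Assumption~\ref{as:bias} holds with $\gamma=0$ when $\mu^*_h$ is the logged frequency itself.

\subsection{Finite-Sample Optima}\label{sec:est}

Fix $\varepsilon,\delta\in(0,1)$ and put
\[
W=Ce^{2\gamma},\qquad \tau=\frac1{\lceil 27CWH^2/\varepsilon\rceil},\qquad \iota=\log\frac{20H^2|\cM|^3}{\tau\delta},\qquad \beta=\frac{3W\iota}{\tau n}.
\]
Let $[v]=\tau\lfloor v/\tau\rfloor$. On $[-1,1]$ this rounding takes at most $3/\tau$ values.

The \emph{latent prediction residual} of a model is
\[
e^m_h=V^m_{h+1}(x_{h+1})-Q^m_h(x_h,a_h).
\]
It compares the next embedding with the predicted one, through the model's own value function.

For $t\le h$, let $\mu^m_{t\to h}$ be the measure obtained by starting from $\mu_t$ and running $\pi^m$ in $g$ until step $h$. With $z=f_h(x)$, define
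\[
w^m_{t,h}(x,a)=\min\Big\{W,\frac{\mu^m_{t\to h}(z)}{\mu_h(z)}\Big\}\,\one\{a=\pi^m_h(z)\},
\]
and set it to zero if $\mu_h(z)=0$. The set $\Psi_h$ of \emph{probes} consists of the functions
\[
w^m_{t,h}(x,a)\,\one\big\{[V^m_h(x)-V^{m'}_h(x)]=u\big\}
\qquad\text{and}\qquad
\one\big\{Q^m_h(x,a)>Q^{m'}_h(x,a)\big\},
\]
for $m,m'\in\cM$, $t\le h$, and rounded values $u\in[-1,1]$. With probes evaluated at $(x_h,a_h)$, the pretraining loss is
\[
\widehat{\mathcal L}(m)=\max_{h\le H}\ \max_{\psi\in\Psi_h}\Big(\big|\hE[\psi e^m_h]\big|-\tau\,\hE[\psi]\Big).
\]
A model is \emph{accepted} if $\widehat{\mathcal L}(m)\le2\beta$ and it predicts all $n$ labels correctly. The estimator is the least optimistic accepted model:
\[
\hat m\in\arg\min_{m\text{ accepted}}\ \sum_{h=1}^H\hE\big[V^m_h(x_h)\big].
\]

\section{Generalization Error Bounds}

We state the upper bound, the lower bounds, and the resulting trade-off. All proofs are in Appendix~\ref{app}.

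\subsection{Finite-Sample Error Bound for Action Planning}

\begin{theorem}[Latent-Level Prediction]\label{thm:upper}
Under Assumptions~\ref{as:real}--\ref{as:bias}, suppose
\begin{equation}\label{eq:n}
n\ \ge\ \frac{15HW^3\iota}{\tau^4}\,\exp\Big(\kappa(\gamma)H+\gamma\sqrt{2H\log(1/\tau)}\Big).
\end{equation}
Then $\cE(\pi^{\hat m})\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

The factor before the exponential is polynomial in $C$, $e^\gamma$, $H$, $1/\varepsilon$ and $\log(|\cM|/\delta)$. The whole bound is therefore polynomial when $\gamma^2H=O(\log H)$. For any $\gamma$, the bias leaves no error floor.

The proof follows the difference between the true value and the value of an accepted model. This difference can vanish along real trajectories and still appear to have no drift, because the logger shows the optimal action more often when the difference is about to grow. The bias can hide at most $\kappa(\gamma)$ nats of relative entropy per step in this way.

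\subsection{Matching Lower Bounds}

We call a world \emph{transparent} if $\xi$ takes finitely many values, every observation displays $\xi$, and the logger uses only the step and the current observation. Such a world is a fully observed MDP. It has no unobserved confounder.

\begin{definition}
A finite family of worlds \emph{defeats $n$ trajectories at accuracy $\varepsilon$} if the following hold.
\begin{enumerate}
\item The worlds are transparent and share their latent dynamics and goal. Each has one of two fixed encoders as its $f^*$.
\item Every learner that knows the family and receives $n$ trajectories has, in some world of the family, regret at least $\varepsilon$ with probability at least $1/3$.
\end{enumerate}
\end{definition}

\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
For all $\gamma,\eta>0$ there are constants $A,C,c,H_0>0$ with the following property. If $H\ge H_0$ and $1\le n\le e^{(\kappa(\gamma)-\eta)H}$, then some family defeats $n$ trajectories at accuracy $cH^{-3/2}$. Its worlds have $A$ actions and satisfy Assumptions~\ref{as:real}--\ref{as:bias} with one class $\cM$ of size two. The logarithm of the size of the family is at most $c^{-1}nH\log(nH)$.
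\end{theorem}

In these worlds the observation shows two copies of the latent system, one real and one a decoy. The decoy is a function of the real state and the distractor. Because logged actions are correlated with the distractor, the decoy appears to obey the true controlled dynamics exactly. The copies disagree on the best first action, but they agree on the final label except with probability about $e^{-\kappa(\gamma)H}$.

Let $n^*(H,\gamma)$ be the least $n$ such that, for every class with $\log|\cM|\le H$, some learner has regret at most $H^{-2}$ with probability at least $3/4$ in every world satisfying Assumptions~\ref{as:real}--\ref{as:bias} with $C=H$.

\begin{corollary}[Minimax Rate]\label{cor:minimax}
For every $\gamma>0$,
\[
\lim_{H\to\infty}\frac1H\log n^*(H,\gamma)=\kappa(\gamma).
\]
\end{corollary}

Assumption~\ref{as:bias} restricts only optimal actions. The next theorem shows that the growth is still exponential when all actions are restricted.

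\begin{theorem}[Nearly Uniform Logging]\label{thm:uniform}
For every $\gamma>0$, the conclusions of Theorem~\ref{thm:lower} hold with $A=2$, and constants depending only on $\gamma$, for all
\[
1\le n\le\tfrac16\exp\big(\tfrac12(H-1)\tanh^4(\gamma/8)\big).
\]
In addition, every action probability of the logger lies in $[e^{-\gamma}/2,e^\gamma/2]$. There are also probability measures $\nu_h$ such that $\PP(s_h=s,a_h=a\mid\xi)$ is within a factor $e^\gamma$ of $\nu_h(s)/2$ for all $h,s,a,\xi$.
\end{theorem}

\subsection{Latent- and Input-Level Trade-off}

An \emph{input-level class} $\cP$ is a finite set of models for the law of $x_{h+1}$ given $(x_h,a_h)$ at every step, with $y$ counted as part of the last observation. Such a model must describe the distractor. In return, its guarantee does not involve $\gamma$. The following bound is standard; see, for example, \citet{uehara}.

\begin{proposition}[Input-Level Prediction]\label{prop:input}
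Suppose a transparent world satisfies Assumption~\ref{as:cov} and $\cP$ contains its transition laws. Fit each step by maximum likelihood and plan optimally in the fitted model. With probability at least $1-\delta$, the regret is $O\big(H\sqrt{C\log(H|\cP|/\delta)/n}\big)$.
\end{proposition}

Define $n^*(H,\gamma,D)$ like $n^*(H,\gamma)$, but for transparent worlds and a learner that also receives an input-level class containing the truth, with $\log|\cP|\le D$.

\begin{corollary}[Latent- versus Input-Level Prediction]\label{cor:tradeoff}
For all $\gamma,\sigma>0$,
\[
\lim_{H\to\infty}\frac1H\log n^*(H,\gamma,e^{\sigma H})=\min\{\sigma,\ \kappa(\gamma)\}.
\]
\end{corollary}

Thus latent prediction has the optimal exponent at horizons below $\log D/\kappa(\gamma)$, and input-level prediction has it at longer horizons. Combining the two classes cannot lower the exponent.

\section{Finite Latent Spaces}

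The preceding lower bounds use an infinite latent space. In the Exogenous Block MDP literature the latent space is finite, and one seeks bounds polynomial in its size. The next result rules these out for general loggers.

\begin{theorem}[Offline Exogenous Block MDPs]\label{thm:finite}
For $H\ge2$ and $1\le n\le2^{H(H-1)}/6$, some family defeats $n$ trajectories at accuracy $1/4$. Its worlds have two actions and at most $S=2^H+1$ latent states per step, and they satisfy Assumption~\ref{as:cov} with $C=4H4^H$.
\end{theorem}

The required number of trajectories is $C^{\Omega(\log S)}$. This exceeds every polynomial in $S$, $H$ and $C$, although the dynamics are known and there are only two encoders. Coverage therefore cannot replace the usual assumption that the logger ignores the noise.

\section{Conclusion}

We determined the exponential rate at which distractors limit offline planning with a latent world model. A learner can ignore an arbitrarily complex distractor at polynomial cost when the logged behavior is independent of it. Otherwise, the worst-case cost is $e^{\kappa(\gamma)}$ per step, up to the cost of modeling the observations.

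The results are statistical. Our estimator uses goal labels and enumerates the model class, and we make no claim that the usual JEPA losses attain its rate. We have not optimized the polynomial factors. In the hard worlds, the latent state records its own history. If the bias bound is imposed on all actions, Theorems~\ref{thm:upper} and~\ref{thm:uniform} place the exponent between orders $\gamma^4$ and $\gamma^2$ for small $\gamma$, and its exact value is open.

\appendix
\section{Proofs}\label{app}

\subsection{The Upper Bound}

\begin{lemma}\label{lem:kl}
Let $\Gamma=e^{2\gamma}$. If the density of a probability law $K$ with respect to a probability law $K^\circ$ takes values in $[c,\Gamma c]$ for some $c>0$, then $\mathrm{KL}(K\|K^\circ)\le\kappa(\gamma)$.
\end{lemma}

\begin{proof}
The case $\gamma=0$ is immediate. Otherwise, $\lambda$ in \eqref{eq:kappa} equals $\Gamma\log\Gamma/(\Gamma-1)$. By convexity, $z\log z\le z\log c+\lambda(z-c)$ on $[c,\Gamma c]$, since equality holds at both ends. Hence the divergence is at most $\log c+\lambda(1-c)$. This is largest at $c=1/\lambda$, where it equals $\kappa(\gamma)$.
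\end{proof}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, the model $m^*$ is accepted, $|(\hE-\E)V^m_h(x_h)|\le\tau/2+\beta$ for all $m$ and $h\le H$, and every accepted $m$ satisfies
\begin{equation}\label{eq:accepted}
\big|\E[\psi e^m_h]\big|\le2\tau\E[\psi]+4\beta\quad(h\le H,\ \psi\in\Psi_h),
\qquad \PP\big(V^m_{H+1}(x_{H+1})\ne y\big)\le2\beta.
\end{equation}
\end{lemma}

\begin{proof}
If $|X|\le W$, then Bernstein's inequality gives, with probability at least $1-2e^{-\iota}$,
\[
|(\hE-\E)X|\le\sqrt{\frac{2W\iota\,\E|X|}{n}}+\frac{4W\iota}{3n}\le\frac\tau2\E|X|+\beta.
\]
Apply this to all the variables $\psi e^m_h$, $\psi$, $V^m_h(x_h)$ and $\one\{V^m_{H+1}(x_{H+1})\ne y\}$. Since $|\Psi_h|\le4H|\cM|^2/\tau$, there are at most $10H^2|\cM|^3/\tau$ of them. All the bounds thus hold together with probability at least $1-\delta$.

We have $|e^m_h|\le1$ and $\frac12\E\psi-\beta\le\hE\psi\le\frac32\E\psi+\beta$. The true model has $\E[\psi e^{m^*}_h]=0$, so
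\[
|\hE[\psi e^{m^*}_h]|-\tau\hE\psi\le\tfrac\tau2\E\psi+\beta-\tau\big(\tfrac12\E\psi-\beta\big)\le2\beta.
\]
It also predicts all labels, so it is accepted. For any accepted model,
\[
|\E[\psi e^m_h]|\le\tau\hE\psi+2\beta+\tfrac\tau2\E\psi+\beta\le2\tau\E\psi+4\beta.
\]
Its label error $p$ satisfies $p\le\tau p/2+\beta$, so $p\le2\beta$.
\end{proof}

The next lemma says that an accepted model rarely underestimates the true value.

\begin{lemma}\label{lem:onesided}
Assume \eqref{eq:n} and the event of Lemma~\ref{lem:conc}. For every accepted $m$ and every $t\le H$,
\[
\E\big(V^*_t(x_t)-V^m_t(x_t)\big)_+\le10WH\tau.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the true weights are not clipped.} With $\xi$ held fixed, the logger is a policy of the latent MDP. Follow it before step $t$, and follow $\pi^*$ from step $t$ on. Assumptions~\ref{as:cov} and~\ref{as:bias}, applied to this policy $\pi$, give $\PP^\pi(s_h=s)\le Ce^\gamma\mu^*_h(s)$ for $t\le h\le H$. In particular,
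\begin{equation}\label{eq:sandwich}
e^{-\gamma}\mu^*_t(s)\le\PP(s_t=s\mid\xi)\le Ce^\gamma\mu^*_t(s).
\end{equation}
Pushing the left inequality forward under $\pi^*$ gives
\[
\mu^{m^*}_{t\to h}(s)\le e^\gamma\PP^\pi(s_h=s)\le W\mu^*_h(s).
\]
So $w_h:=w^{m^*}_{t,h}$ is not clipped. By \eqref{eq:sandwich}, the mass $Z=\mu^*_t(\cS)$ lies in $[e^{-\gamma}/C,\,e^\gamma]$.

\emph{Step 2: two Markov chains.} For $t\le h\le H$, define a probability law of $(\xi,s_h,s_{h+1})$ by
\[
P^\circ_h(d\xi,s,s')=Z^{-1}\,\PP(d\xi)\,\mu^{m^*}_{t\to h}(s)\,g^*_h(s'\mid s,\pi^*_h(s)).
\]
Let $P_h$ be the measure of the same variables obtained by weighting the data law by $w_h/Z$. Its density with respect to $P^\circ_h$ is
\[
\frac{\PP(s_h=s,\ a_h=\pi^*_h(s)\mid\xi)}{\mu^*_h(s)}\in[e^{-\gamma},e^\gamma].
\]

Put $U_h=[V^*_h(x_h)-V^m_h(x_h)]$, which is a function of $(\xi,s_h)$. The laws $P^\circ_{h-1}$ and $P^\circ_h$ agree on $(\xi,s_h)$. They therefore define a single law $p_h$ of $U_h$ for each $t\le h\le H+1$. On the support of $p_h$, let $K^\circ_h$ and $K_h$ be the conditional laws of $U_{h+1}$ given $U_h$ under $P^\circ_h$ and $P_h$, respectively.

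Start two Markov chains from $p_t$, one with each sequence of kernels. The $K^\circ$-chain has marginals $p_h$. For each $u$, the density of $K_h(\cdot\mid u)$ with respect to $K^\circ_h(\cdot\mid u)$ takes values in an interval of the form $[c,e^{2\gamma}c]$.

\emph{Step 3: the $K$-chain has almost no downward drift.} Call $(h,u)$ \emph{rare} if $h\le H$ and $p_h(u)<W\beta/\tau$, or if $h=H+1$ and $u\ne0$. Suppose $h\le H$ and $(h,u)$ is not rare. The probe $\psi=w_h\one\{U_h=u\}$ has
\[
\E\psi\ge Ze^{-\gamma}p_h(u)\ge p_h(u)/W\ge\beta/\tau.
\]
By \eqref{eq:accepted}, $|\E[\psi e^m_h]|\le6\tau\E\psi$. The probe is supported on optimal actions, so $\E[\psi V^*_{h+1}]=\E[\psi V^*_h]$. Since $Q^m_h\le V^m_h$,
\[
\E\big[\psi(V^*_{h+1}-V^m_{h+1})\big]=\E\big[\psi(V^*_h-Q^m_h-e^m_h)\big]\ge(u-6\tau)\E\psi.
\]
Rounding loses at most $\tau$, so $K_h(\cdot\mid u)$ has mean at least $u-7\tau$. Jensen's inequality gives
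\begin{equation}\label{eq:drift}
\sum_{u'}K_h(u'\mid u)\,(u')_+\ge u_+-7\tau.
\end{equation}

\emph{Step 4: the $K$-chain seldom visits a rare pair.} If $U_{H+1}\ne0$, then $m$ predicts the wrong label. Hence
\[
\sum_{u\ne0}p_{H+1}(u)\le e^\gamma(W/Z)\,2\beta\le2W^2\beta.
\]
By a union bound, the $K^\circ$-chain visits a rare pair with probability at most
\[
3HW\beta/\tau^2+2W^2\beta\le5HW^2\beta/\tau^2.
\]

The log-likelihood ratio of the $K$-chain to the $K^\circ$-chain is a sum of at most $H$ increments. Given the past, each lies in an interval of length $2\gamma$. Under the $K$-chain, its conditional mean is at most $\kappa(\gamma)$ by Lemma~\ref{lem:kl}. By the Azuma--Hoeffding inequality, the sum exceeds
\[
\Lambda=\kappa(\gamma)H+\gamma\sqrt{2H\log(1/\tau)}
\]
with probability at most $\tau$ under the $K$-chain. That chain therefore visits a rare pair with probability at most $\tau+5e^\Lambda HW^2\beta/\tau^2$. By \eqref{eq:n}, this is at most $2\tau$.

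\emph{Step 5: conclusion.} Stop the $K$-chain at its first rare pair or at time $H+1$, whichever comes first. The stopped value is at most one, and it is zero if no rare pair was visited. Summing \eqref{eq:drift} up to this time gives $\sum_up_t(u)u_+\le2\tau+7H\tau$. So $(V^*_t-V^m_t)_+$ has mean at most $10H\tau$ under $P^\circ_t$. By \eqref{eq:sandwich}, the data law of $(\xi,s_t)$ has density at most $Ce^\gamma Z\le W$ with respect to its law under $P^\circ_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:conc}, and write $\hat V,\hat Q,\hat\pi$ for the quantities of $\hat m$. Condition \eqref{eq:n} implies $\beta\le\tau/2$. Lemma~\ref{lem:onesided} gives
\begin{equation}\label{eq:under}
\sum_{h\le H}\E(V^*_h-\hat V_h)_+\le10WH^2\tau.
\end{equation}
Since $m^*$ is accepted, the choice of $\hat m$ gives $\sum_{h\le H}\E(\hat V_h-V^*_h)\le2H\tau$. Adding \eqref{eq:under} and the label error, we obtain
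\[
\sum_{h\le H+1}\E(\hat V_h-V^*_h)_+\le13WH^2\tau.
\]
Now use the probe $\psi=\one\{\hat Q_h>Q^*_h\}$ in \eqref{eq:accepted}:
\[
\E(\hat Q_h-Q^*_h)_+=\E\big[\psi(\hat V_{h+1}-V^*_{h+1})\big]-\E[\psi e^{\hat m}_h]\le\E(\hat V_{h+1}-V^*_{h+1})_++4\tau.
\]
The sum of these terms over $h\le H$ is at most $17WH^2\tau$.

Along a trajectory of $\hat\pi$ we have $\hat V_h=\hat Q_h$. Telescoping $V^*$ therefore gives
\[
\cE(\hat\pi)=\sum_h\E^{\hat\pi}[V^*_h-Q^*_h]\le\sum_h\E^{\hat\pi}\big[(V^*_h-\hat V_h)_++(\hat Q_h-Q^*_h)_+\big].
\]
For each fixed $\xi$, $\hat\pi$ is a policy of the latent MDP. By Assumption~\ref{as:cov}, each expectation on the right is at most $C$ times its value under the data law. Thus $\cE(\hat\pi)\le27CWH^2\tau\le\varepsilon$.
\end{proof}

\subsection{Twin Worlds}

All three lower bounds use the following notion.

\begin{definition}\label{def:twins}
Worlds $1$ and $2$ are \emph{$(\varrho,\varepsilon_0)$-twins} if they share their latent MDP and goal, and the following hold.
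\begin{enumerate}
\item The observation is a pair $x_h=(s^1_h,s^2_h)$, and $s^i_h$ is the true state in world $i$. The first observation does not depend on $\xi$. The logger uses only $(h,x_h,\xi)$.
\item The distractor is uniform on $[0,1)^{2H}$. During an episode, each coordinate serves for at most one draw, by inverse distribution function, from a law on at most $N_0$ outcomes. That law is determined by earlier draws.
\item The sequence $(x_1,a_1,\dots,a_H,x_{H+1})$ has the same law in both worlds, and
\[
\PP\big(r^*(s^1_{H+1})\ne r^*(s^2_{H+1})\big)\le\varrho.
\]
\item For every possible $x_1$, each action satisfies $V^*_1-Q^*_1\ge\varepsilon_0$ in at least one of the two worlds.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:twins}
Given $(\varrho,\varepsilon_0)$-twins and $1\le n\le1/(6\varrho)$, some family of log-size $O(nH\log(nHN_0))$ defeats $n$ trajectories at accuracy $\varepsilon_0/2$. Its worlds inherit any bound on the logger or on $\PP(s_h,a_h\mid\xi)$ that the twins satisfy for every $\xi$.
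\end{lemma}

\begin{proof}
Let $B=\lceil\log_2(36n^2HN_0)\rceil$. Identify the field $\mathbb F$ of size $2^{2HB}$ with the grid of mesh $2^{-B}$ in $[0,1)^{2H}$. For $i\in\{1,2\}$ and a polynomial $\varphi$ over $\mathbb F$ of degree less than $n$, define world $(i,\varphi)$ as follows. Its distractor is a uniform identifier $I\in\mathbb F$. It runs world $i$ with $\xi=\varphi(I)$ and appends $I$ to every observation. These $2|\mathbb F|^n$ worlds are transparent and inherit the stated bounds. Their encoders are the two coordinate projections.

Choose $\varphi$ uniformly at random. The $n$ identifiers are distinct except with probability at most $n^22^{-B}$. Given distinct identifiers, their images under $\varphi$ are independent and uniform on the grid. Using the grid in place of $[0,1)$ changes each draw by at most $N_02^{-B}$ in total variation. So, for each $i$, the data are within
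\[
(n^2+2nHN_0)2^{-B}\le1/12
\]
of $n$ independent episodes of world $i$ with independent identifiers attached. By property 3, the data laws for $i=1$ and $i=2$ are within $1/6+n\varrho\le1/3$ of each other.

The law of the first observation is the same in all worlds $(i,\varphi)$. Let $F$ be the probability that the learner's output policy takes a first action that loses at least $\varepsilon_0$ in world $1$. Its regret is at least $\varepsilon_0F$ in every world $(1,\varphi)$, and at least $\varepsilon_0(1-F)$ in every world $(2,\varphi)$. The total variation bound gives
\[
\PP_1(F\ge1/2)+\PP_2(F<1/2)\ge2/3.
\]
One term is at least $1/3$. Since that term is an average over $\varphi$, the same bound holds for some fixed $\varphi$.
\end{proof}

We first apply the lemma to the simplest construction.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{The latent MDP.} Let $\cA=\{0,1\}$ and $q=1/(4H)$. The state $s_1$ is a uniform bit $k$, and $s_2$ is the one-bit string $\one\{a_1=k\}$. At steps $2,\dots,H$, action $0$ leads to an absorbing state $\bot$. Action $1$ appends a bit to the string, equal to $1$ with probability $q$. The goal is to end with a string of odd parity. Action $1$ is optimal from step $2$ on, and a first action $a_1\ne k$ loses $(1-2q)^{H-1}\ge1/2$.

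\emph{The decoy and the logger.} The decoy starts at $1-k$, and its first string bit is the complement of the true one. It is $\bot$ whenever the true state is $\bot$. Call a step $h\ge2$ \emph{active} if the two states are strings of different parity. At step $1$ and at inactive steps, the logger is uniform. At inactive steps $h\ge2$, the decoy copies any appended bit.

Put $p=2^{-H}$ and
\[
\alpha=\frac{qp}{2(1-2q)(1-p)}\in[qp/2,\,1/2].
\]
At an active step, use a fresh coordinate of $\xi$ to draw a bit $\omega$ with $\PP(\omega=0)=p$. The logger plays $1$ with probability $1/2$ if $\omega=0$, and with probability $\alpha$ if $\omega=1$. If the true state appends $1$, the decoy appends $0$. If the true state appends $0$, the decoy appends $\omega$. The decoy is thus a function of the true state and $\xi$. World $i$ places the true state in coordinate $i$.

\emph{The worlds are twins.} At an active step, the true state alone appends $1$ with probability $q(p/2+(1-p)\alpha)$. The decoy alone appends $1$ with probability $(1-q)(1-p)\alpha$. These are equal by the choice of $\alpha$, and all other outcomes are symmetric. So the two worlds give observations and actions the same law. The parities can still differ after an active step only if $\omega=0$. We therefore have $(p^{H-1},1/2)$-twins.

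\emph{Coverage.} A trajectory has at most one active step with $\omega=1$. For every $\xi$, the product of the logger's action probabilities along any trajectory is thus at least $\alpha2^{-(H-1)}\ge1/(4H4^H)$. This gives Assumption~\ref{as:cov}. Lemma~\ref{lem:twins} completes the proof.
\end{proof}

\subsection{Twin Worlds with Bounded Bias}

A decoy may not depend on the action directly. The next lemma produces an apparent dependence by letting the logger and the decoy read a common \emph{script}.

\begin{lemma}\label{lem:script}
Let $\cA,\cD$ be finite and $c_0,\zeta>0$. There is $\zeta'>0$ with the following property. Let $\rho$ be a law on $\cA$, and let $F_a$ ($a\in\cA$) be laws on $\cD$, all with entries at least $c_0$. Put $\Pi(a\mid\Delta)\propto\rho(a)F_a(\Delta)$. Let $K_a(\cdot\mid o)$, for $o\in\mathbb Z$, be laws on $\cD$ within $\zeta'$ of $F_a$ in every entry.

Then there are a random script $\omega$ with at most $|\cA|+|\cD|$ values, an action rule $\pi(a\mid\omega)$, and a kernel $J(\Delta\mid\omega,o)$ such that, for all $a,o,\Delta$,
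\begin{equation}\label{eq:script}
\E_\omega\big[\pi(a\mid\omega)J(\Delta\mid\omega,o)\big]=\rho(a)K_a(\Delta\mid o).
\end{equation}
Moreover, $e^{-\zeta}\min_\Delta\Pi(a\mid\Delta)\le\pi(a\mid\omega)\le e^{\zeta}\max_\Delta\Pi(a\mid\Delta)$.
\end{lemma}

\begin{proof}
Let $\mathsf U$ be uniform on $\cD$, and let $0<\alpha<c_0$. Write
\[
K_a=(1-\alpha)F'_a+\alpha K'_a,\qquad F'_a=\frac{F_a-\alpha\mathsf U}{1-\alpha},\qquad K'_a=\mathsf U+\frac{K_a-F_a}{\alpha},
\]
and put $\bar K=\sum_a\rho(a)K'_a$. We use two kinds of script.

With probability $1-\alpha$, the script is an element $\Delta_0\sim\sum_a\rho(a)F'_a$. In this case $\pi(a\mid\Delta_0)\propto\rho(a)F'_a(\Delta_0)$, and $J$ outputs $\Delta_0$. This kind contributes $(1-\alpha)\rho(a)F'_a$ to \eqref{eq:script}.

With probability $\alpha$, the script is an action $a_0\sim\rho$. In this case
\[
\pi(\cdot\mid a_0)=(1-\alpha)\rho+\alpha\delta_{a_0},\qquad J(\cdot\mid a_0,o)=\bar K+\frac{K'_{a_0}-\bar K}{\alpha}.
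\]
The $\rho$-average of $J$ is $\bar K$. So this kind contributes
\[
\alpha\rho(a)\big((1-\alpha)\bar K+\alpha J(\cdot\mid a,o)\big)=\alpha\rho(a)K'_a,
\]
which proves \eqref{eq:script}.

As $\alpha\to0$, the two action rules tend to $\Pi(\cdot\mid\Delta_0)$ and $\rho$, uniformly over the allowed laws. We have $\Pi\ge c_0^2$, and $\rho(a)$ is an average of the values $\Pi(a\mid\Delta)$. So a small $\alpha$ gives the bounds on $\pi$. Finally, the second kind of $J$ sums to one and is within $3\zeta'/\alpha^2$ of $\mathsf U$ in every entry. It is a probability law if $\zeta'=\alpha^2/(3|\cD|)$.
\end{proof}

\begin{definition}\label{def:design}
A \emph{design} has an ordered finite action set $\cA$ with $|\cA|\ge2$ and first element $a^\circ$, a finite set $\cD\subset\mathbb Z$, and constants $L,c_0>0$. For each $\theta\in\mathbb Z\setminus\{0\}$ and $k\in\{\pm1\}$, it specifies a law $\rho_{\theta,k}$ on $\cA$. For each action $a$, it also specifies the law of a pair of integers $(b^1,b^2)\in[-L,L]^2$. We require the following.
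\begin{enumerate}
\item The marginals of $b^1$ and $b^2$ are $B_{k,a}$ and $B_{-k,a}$, for laws $B_{k,a}$ that do not depend on $\theta$. The law $B_{k,a^\circ}$ stochastically dominates every $B_{k,a}$.
\item The difference $\Delta=b^1-b^2$ has a law $F_{\theta,k,a}$ on $\cD$. All entries of $\rho_{\theta,k}$ and $F_{\theta,k,a}$ are at least $c_0$.
\end{enumerate}
Let $I_a$ be the smallest closed interval containing all the conditional probabilities $\Pi_{\theta,k}(a\mid\Delta)\propto\rho_{\theta,k}(a)F_{\theta,k,a}(\Delta)$.

The \emph{walk} of the design moves from $\theta\ne0$ to $\theta+\Delta$, where $k$ is uniform, $a\sim\rho_{\theta,k}$ and $\Delta\sim F_{\theta,k,a}$. It is absorbed at $0$. Let $\varrho_H$ be the larger, over the starting points $\pm1$, of the probabilities that it is not absorbed within $H-1$ steps.
\end{definition}

\begin{proposition}\label{prop:design}
Fix a design and $\zeta\in(0,1]$. There are constants $c,C>0$ such that, for every $H\ge2$, there are $(\varrho_H,cH^{-3/2})$-twins with $N_0=|\cA|+|\cD|$ and the following properties.
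\begin{enumerate}
\item Assumption~\ref{as:cov} holds, and $\pi^*_h\equiv a^\circ$ for $h\ge2$. The first action is independent of $(s_1,\xi)$.
\item The logger's probability of playing $a$ is always within a factor $e^{\zeta}$ of a point of $I_a$.
\item There are probability measures $\nu_h$, common to both worlds, such that $\PP(s_h=s,a_h=a\mid\xi)/\nu_h(s)$ is within a factor $e^{2\zeta}$ of a point of $I_a$, for every $\xi$ and every state $s$ of step $h$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the latent MDP.} Let $R=c_1H$, where $c_1\ge L/\zeta$ is a constant to be chosen. Let $G(o)\propto e^{-|o|/R}$ be a law on $\mathbb Z$. The latent state is
\[
s_h=(k_1,o_1,\dots,k_{h-1},o_{h-1},k_h).
\]
Each \emph{key} $k_h\in\{\pm1\}$ is fresh and uniform. The first increment is $o_1=1$ if either $a_1=a^\circ$ and $k_1=1$, or $a_1\ne a^\circ$ and $k_1=-1$. Otherwise $o_1=0$. For $h\ge2$, the increment $o_h$ has the convolution law $T(\cdot\mid k_h,a_h)=G*B_{k_h,a_h}$. Note that
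\begin{equation}\label{eq:smooth}
e^{-L/R}\le G(o-b)/G(o)\le e^{L/R}\qquad\text{for }|b|\le L.
\end{equation}
The same bounds therefore hold for $T(o\mid k,a)/G(o)$.

Let $\Sigma$ be the sum $o_2+\dots+o_H$ when $a^\circ$ is always played, and let $z_0$ be a mode of $\Sigma$. The goal is $o_1+\dots+o_H\ge z_0+1$. By backward induction, $V^*_h$ for $h\ge2$ depends only on the current key and the running sum, and is nondecreasing in the sum. Stochastic dominance then shows that $a^\circ$ is optimal for $h\ge2$.

A first action that gives $o_1=0$ loses exactly $\PP(\Sigma=z_0)$. The variance of $G$ is at most $2R^2$, so $\Sigma$ has variance at most $3HR^2$. By Chebyshev's inequality, $\Sigma$ puts mass at least $3/4$ on at most $8R\sqrt H$ integers. The loss is thus at least $3/(32R\sqrt H)=cH^{-3/2}$.

\emph{Step 2: the common law of the data.} Put $\rho_0=\rho_{1,1}$, and note that $\rho_0(a)\in I_a$. We define a process of actions and pairs $(s^1_h,s^2_h)$. The key $k^1_h$ is always fresh and uniform.

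At step $1$, set $k^2_1=-k^1_1$ and draw $a_1\sim\rho_0$. Compute both increments by the rule of Step 1, so that $o^2_1=1-o^1_1$. For $h\ge2$, put $\theta_h=\sum_{t<h}(o^1_t-o^2_t)$ and $k=k^1_h$.
\begin{itemize}
\item If $\theta_h=0$, set $k^2_h=k$, draw $a_h\sim\rho_0$, and draw one increment $o^1_h=o^2_h\sim T(\cdot\mid k,a_h)$.
\item If $\theta_h\ne0$, set $k^2_h=-k$ and draw $a_h\sim\rho_{\theta_h,k}$. Draw $(b^1,b^2)$ from the design and an independent $X\sim G$. Set $o^i_h=X+b^i$.
\end{itemize}
At time $H+1$ only the keys are set. The process $\theta_h$ is the walk of the design, started at $\theta_2=\pm1$. The two goal labels agree if $\theta_{H+1}=0$, so they differ with probability at most $\varrho_H$.

\emph{Step 3: each world produces this law.} Fix $i\in\{1,2\}$ and a step with $\theta_h\ne0$. In the process of Step 2, given the past and $a_h=a$, the increment $o^i_h$ has law $T(\cdot\mid k^i_h,a)$. Let $K_a(\cdot\mid o)$ be the conditional law of $\Delta=o^1_h-o^2_h$ given also $o^i_h=o$. By Bayes' rule and \eqref{eq:smooth}, it is within a factor $e^{2L/R}$ of $F_{\theta_h,k,a}$. Choose $c_1$ large enough that Lemma~\ref{lem:script} applies. This choice does not depend on $\theta_h$, $k$, $i$ or $H$.

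In world $i$, the state $s^i$ follows the latent MDP. A step with $\theta_h\ne0$ runs as follows.
\begin{itemize}
\item The coordinate $\xi_{2h-1}$ draws the script $\omega$.
\item The logger draws $a_h\sim\pi(\cdot\mid\omega)$ with its own randomness.
\item The latent MDP draws $o^i_h\sim T(\cdot\mid k^i_h,a_h)$.
\item The coordinate $\xi_{2h}$ draws $\Delta\sim J(\cdot\mid\omega,o^i_h)$. The decoy's increment is fixed by $o^1_h-o^2_h=\Delta$.
\end{itemize}
At the other steps the logger uses $\rho_0$. The decoy's increments at those steps, and all its keys, are determined from the true ones as in Step 2.

By induction on $h$, the decoy state is a function of $(s^i_h,\xi)$, so this is a world. Each step uses new coordinates of $\xi$. By \eqref{eq:script}, the law of $(a_h,o^i_h,\Delta)$ given the past observations and actions is
\[
\rho_{\theta_h,k}(a)\,T(o\mid k^i_h,a)\,K_a(\Delta\mid o),
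\]
as in Step 2. The first keys are opposite, so every first action gives $o_1=0$ in one of the worlds. Hence the worlds are twins. Property 2 follows from Lemma~\ref{lem:script}.

\emph{Step 4: bias and coverage.} Let $\nu_h$ be the law of $s_h$ in which $(k_1,o_1)$ has its law under the logger, and later keys and increments are independent with the uniform law and $G$, respectively. Given $\xi$ and $s_t$, the increment $o_t$ for $t\ge2$ is drawn from a mixture of the laws $T(\cdot\mid k_t,a)$. By \eqref{eq:smooth}, $\PP(s_h=s\mid\xi)$ is within a factor $e^{LH/R}\le e^\zeta$ of $\nu_h(s)$. Together with property 2, this gives property 3.

The same argument gives $\PP^\pi(s_h=s)\le c_0^{-1}e^\zeta\nu_h(s)$ for every latent policy, where $c_0^{-1}$ accounts for the first step. Since $I_a\subset[c_0^2,1]$, Assumption~\ref{as:cov} holds with $C=e^3c_0^{-3}$.
\end{proof}

\subsection{The Two Designs}

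\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $d=\tanh(\gamma/8)$, $\cA=\cD=\{+1,-1\}$ and $a^\circ=+1$. Given $a$, draw $Y\in\{\pm1\}$ with mean $da$. Set
\[
b^1=Y\one\{k=1\},\qquad b^2=Y\one\{k=-1\},\qquad \rho_{\theta,k}(a)=\tfrac12(1-dak\operatorname{sgn}\theta).
\]
This is a design with $\Delta=kY$, and
\[
\Pi_{\theta,k}(a\mid\Delta)\propto(1-dak\operatorname{sgn}\theta)(1+dak\Delta).
\]
The ratio of the two action probabilities is at most $((1+d)/(1-d))^2=e^{\gamma/2}$. So $I_a\subset[e^{-\gamma/2}/2,\,e^{\gamma/2}/2]$.

Until absorption, $|\theta|$ increases by one with probability $p=(1-d^2)/2$ and otherwise decreases by one. The expectation of $((1-p)/p)^{(|\theta|-1)/2}\one\{\theta\ne0\}$ starts at one, and each step multiplies it by at most $2\sqrt{p(1-p)}=\sqrt{1-d^4}$. Hence $\varrho_H\le e^{-d^4(H-1)/2}$.

Apply Proposition~\ref{prop:design} with $\zeta=\min\{1,\gamma/4\}$, and then Lemma~\ref{lem:twins}. The class $\cM$ consists of the two projections, each with the common dynamics, the common goal, and $\mu^*_h=\nu_h/2$.
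\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: nearly extremal laws for Lemma~\ref{lem:kl}.} Let $0<\gamma_0<\gamma$ and $\Gamma=e^{2\gamma_0}$. For $q\in(0,1)$, define $p$ by
\[
\frac{p}{1-p}=\frac1\Gamma\cdot\frac{q}{1-q}.
\]
The likelihood ratio of $\mathrm{Bernoulli}(q)$ to $\mathrm{Bernoulli}(p)$ takes the values $\ell$ and $\Gamma\ell$, where $\ell=1-q(1-1/\Gamma)$. Their divergence is
\[
\mathrm{kl}(q)=\log\ell+q\log\Gamma=\log\ell+\lambda_0(1-\ell),\qquad \lambda_0=\frac{\Gamma\log\Gamma}{\Gamma-1}\in(1,\Gamma).
\]
As $q$ varies, $\ell$ ranges over $(1/\Gamma,1)$. So $\max_q\mathrm{kl}(q)=\kappa(\gamma_0)$. By continuity, we can fix $\gamma_0$ and positive integers $u,v$ such that $q=v/(u+v)$ has $\mathrm{kl}(q)\ge\kappa(\gamma)-\eta/3$.

For $\theta\ge1$, let $F^\circ_\theta$ be the mean-zero law on $\{u,-\min(\theta,v)\}$. Let $P^\circ_\theta$ be the law on the same two points with the odds of $u$ divided by $\Gamma$. For $\theta<0$, reflect both laws for $|\theta|$ about zero. The ratio $F^\circ_\theta/P^\circ_\theta$ takes two values $\ell_\theta$ and $\Gamma\ell_\theta$, with $1/\Gamma<\ell_\theta<1$.

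\emph{Step 2: the design.} Let $M=\max(u,v)$ and $\cD=\{-M,\dots,M\}$. Let $\cA$ consist of a new symbol $a^\circ$ and the elements of $\cD$. Let $\mathsf U$ be uniform on $\cD$, and let $\alpha\in(0,1/2)$. We suppress $\theta$ and $k$ in subscripts. Define
\[
F_{a^\circ}=(1-2\alpha)F^\circ+2\alpha\mathsf U,\qquad \rho(a^\circ)=\frac1{2\Gamma\ell_\theta}\in\Big(\frac1{2\Gamma},\frac12\Big).
\]
For $a\in\cD$, define
\[
F_a=(1-\alpha)\delta_{ka}+\alpha\mathsf U,\qquad
\rho(a)=\frac{(1-2\alpha)\big(P^\circ(ka)-\rho(a^\circ)F^\circ(ka)\big)+\alpha(1-\rho(a^\circ))/|\cD|}{1-\alpha}.
\]
Since $\rho(a^\circ)F^\circ\le P^\circ/2$, all these entries are bounded below by a positive constant. Direct summation shows that $\rho$ is a probability law and that
\begin{equation}\label{eq:mixture}
\sum_{a\in\cA}\rho(a)F_a=(1-2\alpha)P^\circ+2\alpha\mathsf U.
\end{equation}
Because $\ell_\theta<1<\Gamma\ell_\theta$, the ratio of $F_{a^\circ}$ to \eqref{eq:mixture} lies in $[\ell_\theta,\Gamma\ell_\theta]$. Therefore
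\begin{equation}\label{eq:interval}
I_{a^\circ}\subset[1/(2\Gamma),\,1/2].
\end{equation}

It remains to give the pairs $(b^1,b^2)$. For $a\in\cD$, draw $Y\sim(1-\alpha)\delta_a+\alpha\mathsf U$ and set
\[
b^1=Y\one\{k=1\}-M,\qquad b^2=Y\one\{k=-1\}-M.
\]
Both are nonpositive, their marginals have the required form, and $\Delta=kY\sim F_a$.

For $a^\circ$, let $L=(2M)!$ and let $B_{k,a^\circ}$ be uniform on $\{0,\dots,L-1\}$. It dominates every other $B_{k,a}$. The law $F_{a^\circ}$ is a mixture of $\delta_0$ and mean-zero laws on two points $\{i,-j\}$ with $1\le i,j\le M$. It suffices to couple each component. For $\delta_0$, take $b^1=b^2$. For $\{i,-j\}$, cut $\{0,\dots,L-1\}$ into consecutive blocks of length $i+j$. Take $b^2$ uniform, and let $b^1$ be its cyclic shift by $i$ within its block. Then $b^1$ is uniform too. The difference $b^1-b^2$ equals $i$ with probability $j/(i+j)$ and $-j$ otherwise, as required.

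\emph{Step 3: absorption.} Put $t=\log\Gamma/(u+v)$. For $\theta\ge v$, tilting $P^\circ_\theta$ by $e^{t\Delta}$ gives $F^\circ_\theta$, which has mean zero. Hence
\[
\E_{P^\circ_\theta}[e^{t\Delta}]=e^{-\mathrm{kl}(q)}.
\]
For $1\le\theta<v$, the downward step of $P^\circ_\theta$ is absorbed. The upward step has probability at most $P^\circ_v(u)$, and $P^\circ_v(u)e^{tu}\le e^{-\mathrm{kl}(q)}$. By \eqref{eq:mixture} and symmetry, one step of the walk from any $\theta\ne0$ satisfies
\[
\E\big[e^{t|\theta+\Delta|}\one\{\theta+\Delta\ne0\}\big]\le e^{t|\theta|}\big(e^{-\mathrm{kl}(q)}+2\alpha e^{tM}\big).
\]
Choose $\alpha$ so small that the last factor is at most $e^{-\kappa(\gamma)+2\eta/3}$. Iterating from $|\theta|=1$ gives
\[
\varrho_H\le e^{-(\kappa(\gamma)-2\eta/3)(H-1)}.
\]
For large $H$, this implies $1/(6\varrho_H)\ge e^{(\kappa(\gamma)-\eta)H}$.

\emph{Step 4: conclusion.} Apply Proposition~\ref{prop:design} with $\zeta=\min\{1,(\gamma-\gamma_0)/2\}$. By \eqref{eq:interval}, Assumption~\ref{as:bias} holds for $h\ge2$ with $\mu^*_h=e^{-\gamma_0}\nu_h/2$. At $h=1$, take $\mu^*_1(s)=\PP(s_1=s,a_1=\pi^*_1(s))$, which involves no bias. These measures are common to both worlds, so two latent models suffice. Lemma~\ref{lem:twins} gives the family.
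\end{proof}

\subsection{The Minimax Rates}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Take $C=H$, $\varepsilon=H^{-2}$, $\delta=1/4$ and $\log|\cM|\le H$. For fixed $\gamma$, the logarithm of the right side of \eqref{eq:n} is at most $\kappa(\gamma)H+O(\sqrt{H\log H})$. Conversely, fix $\eta\in(0,\kappa(\gamma))$. For large $H$, the constants of Theorem~\ref{thm:lower} satisfy $C\le H$ and $cH^{-3/2}>H^{-2}$. Hence $n^*(H,\gamma)>e^{(\kappa(\gamma)-\eta)H}$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:input}]
We use the following guarantee \citep[Theorem~21]{agarwal}. If a finite class $\cP$ contains the true conditional law, then with probability at least $1-\delta$ the maximum likelihood estimate from $n$ independent pairs has expected squared total variation error $O(\log(|\cP|/\delta)/n)$.

Apply this at every step with $\delta/H$ in place of $\delta$. Let $\mathrm{TV}_h(x,a)$ be the error at step $h$. Run any policy $\pi$ that acts on observations in both the true and the fitted model, from the same first observation. Couple the two runs until they first differ. The success probabilities then differ by at most
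\[
\sum_h\E^\pi[\mathrm{TV}_h]\le\sum_h\sqrt{C\,\E[\mathrm{TV}_h^2]},
\]
by Jensen's inequality and Assumption~\ref{as:cov}. The regret is at most the sum of these differences for $\pi^*$ and for the policy that is optimal in the fitted model.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
For the upper bound, use whichever of Theorem~\ref{thm:upper} and Proposition~\ref{prop:input} needs fewer trajectories. The latter needs $\mathrm{poly}(H)\,e^{\sigma H}$.

For the lower bound, fix a small $\eta>0$ and apply Theorem~\ref{thm:lower} with
\[
n=\big\lfloor e^{(\min\{\sigma,\kappa(\gamma)\}-\eta)H}\big\rfloor.
\]
Let $\cP$ consist of the observation-level transition laws of the worlds in the family. For large $H$, we have $\log|\cP|\le c^{-1}nH\log(nH)\le e^{\sigma H}$. The learner in Theorem~\ref{thm:lower} already knows the family, so $n^*(H,\gamma,e^{\sigma H})>n$. Let $\eta\to0$.
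\end{proof}

\end{document}
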